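# Exact Rates and a Sharp Threshold for Reward Inference under Unrestricted Human Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for aligning large language models are fitted to comparisons from many annotators. Each annotator labels only a few pairs and has an individual level of rationality. We study estimation and inference when this rationality is unobserved, may be negative, and may depend on the material that the annotator sees. With $n$ annotators, $m$ comparisons each and $d$ features, we prove that the minimax error for the reward direction is of order
$$(d/n)^{(2^m-1)/(2^{m+1}+m-2)}$$
for every fixed $m$. The exponents are $1/3,\ 3/8,\ 7/17,\ 15/34,\dots$. A one-pass algorithm attains this rate from any starting point. For $m\ge2$ and fixed $d$, it also yields asymptotically exact confidence intervals. When $m$ grows, there is a sharp threshold at $m=(\log\log n)/H$, where $H$ is the entropy of one label from a maximally rational annotator. Below the threshold no estimator is $\sqrt n$-consistent. Above it we construct an estimator that is asymptotically normal at rate $\sqrt{nm}$ and attains the Cramér–Rao bound. We deduce tests for reward differences and rates for the best-of-$N$ policy.

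## 1 Introduction

Reinforcement learning from human feedback (RLHF) learns a reward from pairwise comparisons of model answers. The people who make these comparisons differ in expertise and attention. The scale heterogeneity model describes this by multiplying a common reward by an annotator's rationality. Liu, Lu and Sun (2025) developed confidence intervals for this model, assuming that rationality is a known affine function, up to finitely many coefficients, of features of recorded covariates such as age and education.

That assumption is hard to defend. Two people with the same demographic record can differ greatly in care. Nor can the difference be treated as independent noise. In the PRISM data (Kirk et al., 2024), annotators write their own prompts, so their rationality may be related to the comparisons they judge. One could give each annotator a free parameter, but the sample of Liu et al. has only about 28 comparisons per person. The errors in these parameters cause a bias that does not average out over annotators (Neyman and Scott, 1948).

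We therefore ask how accurately the reward can be learned with no model for rationality, and how many comparisons each annotator must supply for standard inference to be possible. Two tasks considered by Liu et al. motivate the question.

**Example 1.** For a prompt $s$ and answers $a^{(0)},a^{(1)}$, test whether the true rewards $r_{\theta_*}(s,a^{(0)})$ and $r_{\theta_*}(s,a^{(1)})$ are equal.

**Example 2.** The best-of-$N$ (BoN) policy returns the candidate with the largest estimated reward among $N$ answers. Bound the true reward that it loses.

Both tasks depend on the reward only up to a positive factor. This is also all that is identified when rationality is unrestricted.

### 1.1 Major Contribution

- **The exact minimax rate for every fixed $m$.** The optimal error is of order $(d/n)^{\kappa_m}$, where
$$\kappa_m=\frac{2^m-1}{2^{m+1}+m-2}.$$
The upper and lower bounds match in both $n$ and $d$, with no logarithmic gap. Each additional comparison improves the exponent, and no finite number reaches $1/2$.
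- **A linear-time algorithm with valid intervals.** The rate is attained in $O(nd)$ operations, with no warm start and no smoothness assumption on rationality. For $m\ge2$ and fixed $d$, we obtain Wald intervals whose length is within any prescribed diverging factor of the optimum.
- **A sharp threshold for efficient inference.** As $m$ passes $(\log\log n)/H$, the problem changes from admitting no $\sqrt n$-consistent estimator to admitting an efficient one. For spherically symmetric features, the limiting variance is then the same as if every rationality were known.

### 1.2 Related Literature

**Heterogeneous Human Preferences.** Jin et al. (2020) and Shejole et al. (2026) fit one scale parameter per annotator for a finite set of items, and analyze the convergence of their algorithms. Liu et al. (2025) allow feature-based rewards and prove asymptotic normality under their parametric rationality model. None of these works determines the cost of unrestricted rationality when each annotator gives few labels.

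**Heteroskedastic Binary Choice.** For $m=1$ our model is a case of Manski's (1975). The exponent $\kappa_1=1/3$ is the known rate for that problem (Kim and Pollard, 1990; Mukherjee, Banerjee and Ritov, 2021). Faster rates are available under smoothness (Horowitz, 1992) or a single-index restriction (Klein and Spady, 1993). To our knowledge, all the exponents with $m\ge2$ are new. Our initialization and design condition are adapted from work on noisy halfspaces (Awasthi, Balcan and Long, 2017; Diakonikolas et al., 2020).

**Incidental Parameters.** Conditioning removes fixed effects that enter a logit index through a suitable known design (Dano, Honoré and Weidner, 2025). It fails here, because the sufficient statistic for the scale almost surely determines all the labels. Johnson (2004) and Chamberlain (2010) show that the information is zero in broad classes of short discrete panels. Our lower bounds use their idea of hiding a parameter change in the mixing distribution, and quantify it sharply.

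Our estimating equations are approximate forms of functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). The first localizes on covariates, as in Honoré and Kyriazidou (2000). The second is a piecewise version of the projected score of Waterman and Lindsay (1996). Corrections of fixed order $q$ require $n=o(m^q)$ (Bonhomme, Jochmans and Weidner, 2026). Our threshold allows $n$ to be doubly exponential in $m$.

### 1.3 Paper Organization

Section 2 states the model and Section 3 gives the algorithm. Section 4 contains the main theorems, and Section 5 applies them to the two examples. The paper is theoretical and reports no experiments. The proofs are in the supplementary materials.

## 2 Problem Formulation

The reward is $r_\theta(s,a)=\theta^\top\phi(s,a)$, with a known feature map into $\mathbb R^d$, $d\ge2$. We normalize $\|\theta_*\|=1$. Annotator $i$ judges $m$ pairs with feature differences
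$$z_{ij}=\phi(s_{ij},a_{ij}^{(1)})-\phi(s_{ij},a_{ij}^{(0)}),$$
which form the rows of $Z_i\in\mathbb R^{m\times d}$. The annotator has a latent context $x_i$ and a rationality $\sigma_i$. Given $(x_i,Z_i,\sigma_i)$, the labels $Y_{ij}\in\{0,1\}$ are independent, with
$$\mathbb P(Y_{ij}=1\mid x_i,Z_i,\sigma_i)=\mu(\sigma_i\theta_*^\top z_{ij}),\qquad \mu(t)=\frac1{1+e^{-t}}.$$
The $n$ annotators are i.i.d. We observe only $(Z_i,Y_i)$, and we usually omit the index $i$.

For $u\in\mathbb R^m$ and $y\in\{0,1\}^m$, put
$$p_u(y)=\frac{e^{y^\top u}}{\Lambda(u)},\qquad \Lambda(u)=\prod_{j=1}^m(1+e^{u_j}).$$
Thus $Y$ has conditional law $p_{\sigma Z\theta_*}$. We write $M=2^m-1$, so that $\kappa_m=M/(2M+m)$.

For a unit vector $\theta$, let $P_\theta=I-\theta\theta^\top$. The pseudoinverse of $A$ is $A^+$. For symmetric matrices, $A\asymp A'$ means $cA'\preceq A\preceq CA'$. Positive constants $c,C$ may depend on the constants in the assumptions and on quantities declared fixed, but on nothing else.

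## 3 Reward Learning under Unrestricted Rationality

**Assumption 1.** Given $x$, the rows of $Z$ are i.i.d. There is $L\ge1$ such that, for every $x$ and every orthonormal pair $(e_1,e_2)$, the vector $(e_1^\top z,e_2^\top z)$ has a conditional density $f$ with
$$L^{-1}\mathbf 1\{\|t\|\le1/L\}\le f(t)\le Le^{-\|t\|^2/L}.$$

Standard Gaussian features satisfy Assumption 1 in every dimension. For fixed $d$, so does any bounded, compactly supported density that is continuous and positive at the origin. Different annotators may have different feature distributions.

**Assumption 2.** We have $|\sigma|\le B$. For some $0<\lambda\le\mu(B/2)-1/2$,
$$\mathbb E[\mu(\sigma t)\mid Z]\ge \tfrac12+\lambda\min(t,1)\quad\text{for all }t>0.$$

Assumption 2 says that the crowd does better than chance, which determines the sign of $\theta_*$. It permits, for example, 40% of annotators to have $\sigma=-1$ and the rest to have $\sigma=1$. Letting $t\downarrow0$ gives $\mathbb E[\sigma\mid Z]\ge4\lambda$. The dependence of $\sigma$ on $(x,Z)$ is otherwise arbitrary.

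The algorithm uses a score $g(\theta)$ orthogonal to $\theta$, a matrix $G(\theta)$ that estimates its slope, and a scale $\nu$. We give two choices.

**The near-tie score, for fixed $m$.** Define
$$W_y(u)=\prod_{y'\ne y}(y-y')^\top u,\qquad w_y(u)=1/W_y(u).$$
The $w_y(u)$ are the divided-difference weights at the $2^m$ nodes $y^\top u$. They annihilate polynomials of degree less than $M$. For $m=2$ and $u=(1,2)$, they are proportional to the third difference $(-1,3,-3,1)$.

Let $u^0=(1,2,4,\dots,2^{m-1})$ and $\mathcal U=\{v:\|v-u^0\|_\infty\le1/(2m)\}$. Given a bandwidth $h$, put
$$v=Z\theta/h,\qquad \chi=\mathbf 1\{v\in\mathcal U\},\qquad \zeta=P_\theta Z^\top\sum_yw_y(v)\,y,$$
and set
$$g(\theta)=\chi\,w_Y(v)\,\zeta,\qquad G(\theta)=2^{-m}\chi\,\frac{4Y_1-2}{hv_1}\,\zeta\zeta^\top,\qquad\nu=h^m.\tag{1}$$
This score uses only annotators whose $m$ comparisons are all close to ties.

**The residual score, for growing $m$.** Put $u=Z\theta$, $T(y)=y^\top u$ and $K=\lceil\log n\rceil$. Partition $\{0,1\}^m$ into cells according to $\lfloor T(y)\rfloor$. For a function $A$ on $\{0,1\}^m$, let $\Pi A$ be its unweighted least squares fit, within each cell, by polynomials in $T$ of degree at most $K$. Let $\hat\sigma$ minimize $|\sum_ju_j\mu(bu_j)-\lfloor T(Y)\rfloor|$ over $|b|\le B$. With $A(y)=Z^\top y$, set
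$$g(\theta)=\hat\sigma\,(A-\Pi A)(Y),\qquad G(\theta)=g(\theta)g(\theta)^\top,\qquad\nu=m.\tag{2}$$
Since $\theta^\top A=T$, this score is also orthogonal to $\theta$.

**Algorithm 1 (Reward learning without a rationality model).**

*Input:* a triple $(g,G,\nu)$, a step constant $\eta$, and any unit vector $\omega_1$. Let $n_0=\lfloor n/(4+\log m)\rfloor$ and $\varepsilon=d/n_0$. Split the annotators into three batches of size $n_0$ and a fourth of size $n_1=n-3n_0$.

1. On batch 1, with $\vartheta_t=\omega_t/\|\omega_t\|$, iterate
$$\omega_{t+1}=\omega_t+(n_0d)^{-1/2}(2Y_{t1}-1)\mathbf 1\{|\vartheta_t^\top z_{t1}|\le\varepsilon^{1/6}\}P_{\vartheta_t}z_{t1}.$$
2. Draw $\tau$ uniformly from $\{1,\dots,n_0\}$. Set $\tilde\theta=\pm\vartheta_\tau$, choosing the sign so that $\sum_i(2Y_{i1}-1)\tilde\theta^\top z_{i1}\ge0$ on batch 2.
3. On batch 3, start at $\theta_1=\tilde\theta$. Let $\theta_{t+1}$ be a point of the cap $\{\theta:\|\theta\|=1,\ \|\theta-\tilde\theta\|\le\varepsilon^{1/8}\}$ nearest to $\theta_t+\eta g_t(\theta_t)/(\nu t)$. Set $\bar\theta=\theta_{n_0+1}$.
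4. Let $\bar g,\hat J,\hat V$ be the averages of $g,G,gg^\top$ at $\bar\theta$ over batch 4.

*Output:* $\bar\theta$, $\ \hat\theta=\bar\theta+\hat J^+\bar g$, and $\hat\Sigma=\hat J^+\hat V\hat J^+/n_1$.

Throughout, $\eta$ is a sufficiently large constant.

## 4 Theoretical Results

Section 4.1 gives the minimax rate, and Section 4.2 treats inference. For the lower bounds, fix any feature law $F$ satisfying the density bounds of Assumption 1. Let $\mathcal P_F$ be the submodel in which there is no latent context, the rows of $Z$ are i.i.d. from $F$, and $\sigma\in[B/2,B]$. Every law in $\mathcal P_F$ satisfies Assumption 2.

### 4.1 Convergence Analysis

**Theorem 1.** Fix $m\ge1$ and let Assumptions 1 and 2 hold. Run Algorithm 1 with the score (1) and $h=(d/n)^{1/(2M+m)}$. For every $\delta\in(0,1)$ there is $C_\delta$ such that, for all $n\ge d$ with $n_0\geq1$,
$$\mathbb P\big(\|\bar\theta-\theta_*\|\le C_\delta(d/n)^{\kappa_m}\big)\ge1-\delta.$$
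Computing $\bar\theta$ takes $O(nd)$ operations.

**Theorem 2.** Fix $m\ge1$. For every $F$, all $n\ge d$ and every estimator $\check\theta$,
$$\sup_{\mathcal P_F}\mathbb P\big(\|\check\theta-\theta_*\|\ge c(d/n)^{\kappa_m}\big)\ge1/3.$$
Moreover, let $\varphi\ne0$ and $\alpha<1/2$. Suppose that an interval covers $\theta_*^\top\varphi$ with probability at least $1-\alpha$ throughout $\mathcal P_F$. Then, under some law in $\mathcal P_F$, its length is at least $c_\alpha n^{-\kappa_m}\|\varphi\|$ with probability at least $c_\alpha$.

Together the two theorems identify the minimax rate. The lower bound holds even though the feature law is known and all rationalities lie within a factor of two. The difficulty comes from their dependence on the features. The constants depend on $m$, and we have not tried to optimize them.

#### 4.1.1 Challenges and Outline of Proofs of Theorems 1 and 2

Fix the reward differences $u=Z\theta$. For almost every $u$, the laws $p_{\sigma u}$ span all functions on $\{0,1\}^m$ as $\sigma$ varies. Hence no nonzero estimating function is exactly unbiased for every $\sigma$.

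Now suppose that all coordinates of $u$ are of order $h$. The $2^m$ numbers $y^\top u$ then form one cluster. A divided difference across this cluster reduces the effect of $\sigma$ to $h^M$, but still responds to an error in $\theta$ at first order. Such annotators have frequency $h^m$. Balancing $h^{2M}$ against $d/(nh^m)$ gives the exponent $\kappa_m$.

The lower bound must show that no other pattern of near coincidences is more informative. Solving a Vandermonde system, we show that a change of size $\delta$ in $\theta$ can be hidden exactly, unless some $|W_y(u)|$ is of order $\delta$ or smaller. A $k$-dimensional space contains at most $2^k-1$ of the linear factors of $W_y$, and $k/(2^k-1)$ is strictly decreasing. These two facts imply that the exceptional set has volume of order $\delta^{m/M}$. The divergence per annotator is therefore at most of order $\delta^{2+m/M}$.

### 4.2 Uncertainty Quantification of Reward Learning

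Here $d$ is fixed. The limits in Theorems 3 and 4(i) hold along every sequence of laws satisfying the assumptions with fixed constants, so they are uniform. We consider contrasts $\varphi\ne0$ with $\|P_{\theta_*}\varphi\|\ge c\|\varphi\|$. This excludes only directions close to the one fixed by the normalization.

**Theorem 3.** Fix $m\ge2$ and let Assumptions 1 and 2 hold. Use the score (1), with $nh^{m+2}\to\infty$ and $nh^{m+2M}\to0$. Then
$$\frac{\varphi^\top(\hat\theta-\theta_*)}{(\varphi^\top\hat\Sigma\varphi)^{1/2}}\xrightarrow{D}\mathcal N(0,1),\tag{3}$$
and $\hat\Sigma=O_p(1/(nh^m))$.

Take $h=\iota_nn^{-1/(2M+m)}$ with $\iota_n\to0$ slowly. The resulting interval has length $O_p(\iota_n^{-m/2}n^{-\kappa_m})$, which is optimal up to the arbitrarily slow factor.

We next let $m$ grow. Let $\mathsf h(p)=-p\log p-(1-p)\log(1-p)$, and define
$$H(\theta)=\operatorname*{ess\,inf}_x\ \mathbb E\big[\mathsf h(\mu(B\theta^\top z))\mid x\big].$$
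For a number $b$, put $\Omega_b=\mathbb E[\mu'(b\theta^\top z)zz^\top\mid x]$. Evaluating this function at $b=\sigma$, define
$$\mathcal I(\theta)=\mathbb E\left[\sigma^2\left(\Omega_\sigma-\frac{\Omega_\sigma\theta\theta^\top\Omega_\sigma}{\theta^\top\Omega_\sigma\theta}\right)\right].$$
This is the Fisher information per comparison after one scale parameter per annotator has been profiled out.

**Theorem 4.** Suppose that $\|z\|\le L$, and fix $\gamma\in(0,1)$.

(i) Let Assumptions 1 and 2 hold, and let
$$(1+\gamma)\frac{\log\log n}{H(\theta_*)}\le m\le n^{1/20}.$$
With the score (2), the limit (3) holds and $\|nm\hat\Sigma-\mathcal I(\theta_*)^+\|\xrightarrow{p}0$.

(ii) Fix $F$ and a unit vector $\theta_0$, and let
$$m\le(1-\gamma)\frac{\log\log n}{H(\theta_0)}.$$
No estimator has error $O_p(n^{-1/2})$ along every sequence of laws in $\mathcal P_F$ with $\theta_*\to\theta_0$.

Thus efficient inference becomes possible when the entropy of an annotator's labels exceeds $\log\log n$. Below that point even the slower rate $\sqrt n$ is out of reach. The threshold increases with $B$, since more rational annotators produce fewer distinct answer patterns.

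If $z$ is spherically symmetric given $x$, then $\theta$ is an eigenvector of $\Omega_b$. In that case $\mathcal I(\theta)=\mathbb E[\sigma^2P_\theta\Omega_\sigma P_\theta]$, which is the information when all the $\sigma_i$ are known. Computing (2) requires enumerating $2^m$ patterns, a number polylogarithmic in $n$ near the threshold.

## 5 Hypothesis Test and BoN Policy

### 5.1 Application to the Hypothesis Test of Reward Difference

In Example 1, let $\varphi=\phi(s,a^{(0)})-\phi(s,a^{(1)})\neq0$. Reject equality when
$$|\varphi^\top\hat\theta|>q_{1-\alpha/2}(\varphi^\top\hat\Sigma\varphi)^{1/2},$$
where $q_{1-\alpha/2}$ is the standard normal quantile. Under the null, $P_{\theta_*}\varphi=\varphi$. By (3), the test has asymptotic level $\alpha$ in the settings of Theorems 3 and 4(i). Two comparisons per annotator therefore suffice for a valid Wald test.

### 5.2 Application to the BoN Policy

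Let $\mathsf{SubOpt}$ be the expected gap in true reward between the best candidate and the selected one. The expectation is over a fresh prompt and its $N$ candidates.

**Corollary 1.** In the setting of Theorem 1, suppose that the feature difference of every two candidates satisfies the density bounds of Assumption 1. With probability at least $1-\delta$, the BoN policy based on $\bar\theta$ has
$$\mathsf{SubOpt}\le C_\delta N^2(d/n)^{2\kappa_m}.$$
For $N=2$, every learned policy has $\mathsf{SubOpt}\ge c(d/n)^{2\kappa_m}$ with probability at least $1/3$ under some law in $\mathcal P_F$.

Since $2\kappa_m\ge2/3$, this is faster than the $n^{-1/2}$ guarantee that Liu et al. give for pessimistic BoN. Their guarantee does not assume continuous features.

# Supplementary Materials

Section S.1 proves Theorem 1, and Section S.2 proves Theorem 2. Section S.3 proves Theorems 3 and 4 and Corollary 1. Section S.4 states the two classical results that we quote. Throughout, $\theta$ is a unit vector and $\rho=\|\theta-\theta_*\|$.

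## S.1 Proofs for Convergence

The first two lemmas analyze steps 1–3 of the algorithm. Their proofs introduce no dependence on $m$.

**Lemma S1.** For $\varepsilon\le c$, we have $\mathbb P(\|\tilde\theta-\theta_*\|>\varepsilon^{1/8})\le C\varepsilon^{1/12}$.

*Proof.* Fix $\theta$ and write $\theta_*=\theta\cos\alpha+e_1\sin\alpha$, where $e_1\perp\theta$ is a unit vector and $\alpha\in[0,\pi]$. Put $u=\theta^\top z_1$, $u_*=\theta_*^\top z_1$ and $h_0=\varepsilon^{1/6}$. Assumption 2 gives
$$\mathbb E[(2Y_1-1)u_*\mid Z]\ge2\lambda\min(u_*^2,|u_*|),\qquad |\mathbb E[2Y_1-1\mid Z]|\le B|u_*|/2.$$
On the rectangle $|u|\le h_0$, $|e_1^\top z_1|\le1/(2L)$, the density is at least $1/L$ and $|u_*|\le1$. The Lebesgue integral of $u_*^2$ over this rectangle is at least $ch_0\sin^2\alpha$. Since $\theta_*^\top P_\theta z_1=u_*-u\cos\alpha$,
$$\begin{aligned}\mathbb E[(2Y_1-1)\mathbf 1\{|u|\le h_0\}\theta_*^\top P_\theta z_1]&\ge ch_0\sin^2\alpha-Ch_0^2(h_0+\sin\alpha)\\&\ge c'h_0\sin^2\alpha-C'h_0^3.\end{aligned}\tag{S1}$$

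Each increment in step 1 is orthogonal to $\omega_t$, and $\mathbb E\|z\|^2\le Cd$. Hence $\mathbb E\|\omega_{n_0+1}\|^2\le C$, and so $\mathbb E\,\theta_*^\top(\omega_{n_0+1}-\omega_1)\le C$. Summing (S1) over the iterations shows that the angle $\alpha_\tau$ between $\vartheta_\tau$ and $\theta_*$ satisfies
$$\mathbb E\sin^2\alpha_\tau\le C(\sqrt\varepsilon/h_0+h_0^2)\le C\varepsilon^{1/3}.$$
By Markov's inequality, one of $\pm\vartheta_\tau$ is within $\varepsilon^{1/8}$ of $\theta_*$, except with probability $C\varepsilon^{1/12}$. For such a vector $\theta$, the variable $(2Y_1-1)\theta^\top z_1$ has mean at least $c-C\varepsilon^{1/8}$ and bounded variance. By Chebyshev's inequality, step 2 picks the wrong sign with probability at most $C/n_0$. ∎

**Lemma S2.** Let $\varepsilon\le c$. Suppose that, whenever $\rho\le2\varepsilon^{1/8}$,
$$(\theta_*-\theta)^\top\mathbb Eg(\theta)\ge c_0\nu\rho^2-C\nu\beta^2,\qquad\mathbb E\|g(\theta)\|^2\le Cd\nu.$$
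Let $\eta\ge1/c_0$. Conditionally on any $\tilde\theta$ with $\|\tilde\theta-\theta_*\|\le\varepsilon^{1/8}$,
$$\mathbb E\|\bar\theta-\theta_*\|^2\le C\big(\beta^2+d/(n_0\nu)\big).$$

*Proof.* Let $\xi=\theta_t+\eta g_t(\theta_t)/(\nu t)$, so that $\|\xi\|\ge1$. We first show that $\|\theta_{t+1}-\theta_*\|\le\|\xi-\theta_*\|$.

If $\xi^\top\theta_*\le0$, the right side is at least $\sqrt2$, which exceeds the diameter of the cap. Otherwise, let $\xi'$ be the projection of $\xi$ onto the convex cone generated by the cap. This cone contains $\theta_*$. Therefore $\theta_*^\top\xi'\ge\theta_*^\top\xi>0$, $\|\xi'\|\le\|\xi\|$ and $\theta_{t+1}=\xi'/\|\xi'\|$. It follows that
$$\|\theta_{t+1}-\theta_*\|\le\big\|\xi/\|\xi\|-\theta_*\big\|\le\|\xi-\theta_*\|.$$

Consequently $a_t=\mathbb E\|\theta_t-\theta_*\|^2$ satisfies
$$a_{t+1}\le(1-2/t)a_t+C\beta^2/t+Cd/(\nu t^2).$$
Multiply by $t(t-1)$ and sum over $2\le t\le n_0$. The sum telescopes and gives the claim. ∎

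The next lemma gives the bias and slope of the near-tie score.

**Lemma S3.** Fix $m$ and let $h\le c$. For the score (1), put $J=2^{-m}\mathbb E[\sigma\chi\zeta\zeta^\top]$. Then $J\asymp h^mP_\theta$, $\ \mathbb Egg^\top\asymp h^mP_\theta$, and
$$\|\mathbb Eg(\theta)-J(\theta_*-\theta)\|\le Ch^m(h^M+h\rho+\rho^2).$$

*Proof.* The numbers $y^\top u^0$ are $0,1,\dots,M$. For $v\in\mathcal U$ we have $|(y-y')^\top(v-u^0)|\le1/2$. Thus $|w_y(v)|\asymp1$, and $w_y(v)$ has sign $(-1)^{M-y^\top u^0}$. This sign is positive exactly when $y_1=1$. The first coordinate of $\bar w(v)=\sum_yw_y(v)y$ is therefore at least $c$, so $\|\bar w(v)\|\asymp1$.

Let $e_1\perp\theta$ be a unit vector. By Assumption 1, the density of $(Z\theta,Ze_1)$ on $\mathbb R^{2m}$ is at least $L^{-m}$ near zero and has a Gaussian upper bound. Integration gives
$$\mathbb E[\chi(e_1^\top\zeta)^2]=\mathbb E[\chi(\bar w^\top Ze_1)^2]\asymp h^m,\qquad\mathbb E[\chi(1+\|Ze_1\|^4)]\le Ch^m.\tag{S2}$$
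The second bound extends to all unit vectors, because $Z\theta$ is bounded when $\chi=1$. The two matrix comparisons follow from (S2) and $4\lambda\le\mathbb E[\sigma\mid Z]\le B$.

Fix $v\in\mathcal U$ and let $\Phi(\xi)=\sum_yw_y(v)p_\xi(y)$. An $M$th divided difference equals an $M$th derivative at an intermediate point, divided by $M!$. Applied to $t\mapsto e^{\sigma ht}$, this gives $|\Phi(\sigma hv)|\le Ch^M$. Since $\sum_yw_y=0$, we have $\nabla\Phi(0)=2^{-m}\bar w$. The Hessian of $\Phi$ is bounded on $\mathbb R^m$. With $\Delta=Z(\theta_*-\theta)$, we obtain
$$\mathbb E[w_Y(v)\mid Z,\sigma]=\Phi(\sigma hv+\sigma\Delta)=2^{-m}\sigma\bar w^\top\Delta+O(h^M+h\|\Delta\|+\|\Delta\|^2).$$
Also $\theta_*-\theta=P_\theta(\theta_*-\theta)-\rho^2\theta/2$, so $\bar w^\top\Delta=\zeta^\top(\theta_*-\theta)+O(h\rho^2)$. Multiply by $\chi e_1^\top\zeta$, take expectations, and bound the remainder by Hölder's inequality and (S2). Taking the supremum over $e_1$ proves the last claim. ∎

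### Proof of Theorem 1

We may assume that $d/n$ is smaller than a constant depending on $\delta$, since otherwise $\|\bar\theta-\theta_*\|\le2$ suffices. Lemma S3 then verifies the hypotheses of Lemma S2 with $\beta=h^M$. Both $h^{2M}$ and $d/(nh^m)$ equal $(d/n)^{2\kappa_m}$. Lemmas S1 and S2 and Markov's inequality give the bound. Each update, including the projection onto the cap, costs $O(d)$ operations. ∎

## S.2 Proof of the Minimax Lower Bound

The first lemma is a finite-volume statement for a product of linear forms, of the kind studied by Thunder (2001). We prove it directly. The counting step is Odlyzko's (1988).

**Lemma S4.** For every $y$ and $t>0$, we have $\operatorname{vol}\{u\in\mathbb R^m:|W_y(u)|\le t\}\le C_mt^{m/M}$.

*Proof.* A vector in a $k$-dimensional subspace is determined by a suitable set of $k$ coordinates. Each coordinate of $y-y'$ takes two values as $y'$ varies. So the subspace contains at most $2^k-1$ of the nonzero vectors $y-y'$.

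Given $u$, choose $\ell_1,\dots,\ell_m$ among these vectors greedily: $\ell_k$ minimizes $|\ell^\top u|$ outside the span of its predecessors. The numbers $t_k=|\ell_k^\top u|$ are nondecreasing. Fewer than $2^{k-1}$ factors of $W_y(u)$ have modulus below $t_k$. Hence
$$|W_y(u)|\ge\prod_{k=1}^mt_k^{2^{k-1}}.$$

There are finitely many choices of basis and signs. It therefore suffices to bound the volume of
$$\Big\{0<t_1\le\dots\le t_m:\ \prod_kt_k^{2^{k-1}}\le t\Big\}.$$
Substitute $a_k=t_k/t_{k+1}\in(0,1]$ for $k<m$. The product becomes $t_m^M\prod_{k<m}a_k^{2^k-1}$, and the Jacobian is $t_m^{m-1}\prod_{k<m}a_k^{k-1}$. Integrating over $t_m$ gives the volume
$$\frac{t^{m/M}}m\prod_{k<m}\int_0^1a^{\,k-1-(2^k-1)m/M}\,da.$$
Every integral is finite, because $k/(2^k-1)>m/M$ for $k<m$. ∎

**Lemma S5.** Fix $m$, and let $\theta_0$ be a unit vector. There are single-annotator laws $Q_\theta\in\mathcal P_F$, with reward parameter $\theta$, such that the laws of $(Z,Y)$ satisfy
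$$\mathrm{KL}(Q_\theta\,\|\,Q_{\theta_0})\le C\|\theta-\theta_0\|^{2+m/M}.$$

*Proof.* Let $b_k=B/2+kB/(2M)$ for $0\le k\le M$, and let $\bar p_u=2^{-m}\sum_kp_{b_ku}$. Under $Q_{\theta_0}$, take $\sigma$ uniform on the $b_k$ and independent of $Z$.

Put $\delta=\|\theta-\theta_0\|$, $u=Z\theta$ and $\Delta=Z(\theta_0-\theta)$. Consider the linear system
$$\sum_{k=0}^Mq_kp_{b_ku}(y)=\bar p_{u+\Delta}(y)-\bar p_u(y),\qquad y\in\{0,1\}^m.\tag{S3}$$
Its right side is $O(\|\Delta\|)$. After multiplication by $e^{-By^\top u/2}$, the system prescribes the values of the polynomial $\sum_kq_kt^k/\Lambda(b_ku)$ at the $M+1$ nodes $t_y=e^{By^\top u/(2M)}$. These nodes are almost surely distinct, and
$$|t_y-t_{y'}|\ge ce^{-C\|u\|}|(y-y')^\top u|.$$
Lagrange interpolation gives a solution with
$$\max_k|q_k|\le\frac{Ce^{C\|u\|}\|\Delta\|}{\min_y|W_y(u)|}.$$
Summing (S3) over $y$ shows that $\sum_kq_k=0$.

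Define $Q_\theta$ as follows. If $\max_k|q_k|\le2^{-m}$, give $b_k$ conditional probability $2^{-m}+q_k$. The law of $Y$ given $Z$ is then exactly the same as under $Q_{\theta_0}$. Otherwise, use uniform weights. In that case convexity and $\mu'\le1/4$ bound the conditional divergence by $B^2\|\Delta\|^2/8$. Therefore
$$\mathrm{KL}(Q_\theta\,\|\,Q_{\theta_0})\le C\,\mathbb E\Big[\|\Delta\|^2\,\mathbf 1\big\{\min_y|W_y(u)|\le Ce^{C\|u\|}\|\Delta\|\big\}\Big].$$

Choose a unit vector $e_1\perp\theta$ such that $\theta_0$ lies in the span of $\theta$ and $e_1$. Put $v=Ze_1$. On the shell $j-1\le\|(u,v)\|<j$, we have $\|\Delta\|\le j\delta$, and the density of $(u,v)$ is at most $Ce^{-(j-1)^2/L}$. By Lemma S4, the last display is at most
$$C\sum_{j\ge1}(j\delta)^2e^{-(j-1)^2/L}j^m(e^{Cj}\delta)^{m/M}\le C\delta^{2+m/M}.\qquad∎$$

### Proof of Theorem 2

A volume argument gives unit vectors $e_1,\dots,e_R$ orthogonal to $\theta_0$, at mutual distance at least $1/2$, with $R\ge2$ and $\log R\ge cd$. Put
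$$\theta_j=\theta_0\cos\delta+e_j\sin\delta,\qquad\delta=c_1(d/n)^{\kappa_m}.$$
The points $\theta_0,\dots,\theta_R$ are $\delta/4$-separated. Since $\kappa_m(2+m/M)=1$, Lemma S5 gives $n\,\mathrm{KL}(Q_{\theta_j}\|Q_{\theta_0})\le(\log R)/100$ for small $c_1$. Lemma S8 proves the first assertion.

For the second, take $\theta_0\perp\varphi$, $e_1=\varphi/\|\varphi\|$ and $\delta=c_\alpha n^{-\kappa_m}$. By Pinsker's inequality, the two $n$-sample laws are within $(1-2\alpha)/2$ in total variation when $c_\alpha$ is small. Under $Q_{\theta_0}$, the interval then contains both $0$ and $\|\varphi\|\sin\delta$ with probability at least $(1-2\alpha)/2$. ∎

## S.3 Proofs for Uncertainty Quantification

Batch 4 is independent of $\bar\theta$. We may therefore replace $\bar\theta$ by an arbitrary deterministic sequence $\theta$ that obeys the rate given by Lemmas S1 and S2.

We use one expansion twice. Suppose that $J\asymp\nu P_\theta$, $\mathbb E\|g\|^2\le C\nu$, and
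$$\mathbb Eg=J(\theta_*-\theta)+o(\sqrt{\nu/n}),\qquad\hat J=J+O_p(\nu a_n),\qquad a_n\to0.$$
Both $J$ and $\hat J$ are symmetric and annihilate $\theta$, so $\hat J^+=J^++O_p(a_n/\nu)$. Since $J^+J=P_\theta$,
$$\hat\theta-\theta_*=J^+(\bar g-\mathbb Eg)+O_p(\rho^2+a_n\rho)+o_p((n\nu)^{-1/2}).\tag{S4}$$

### Proof of Theorem 3

The bandwidth conditions say that $h^M=o((n\nu)^{-1/2})$ and $(n\nu)^{-1/2}=o(h)$. By Lemmas S1–S3, we may take $\rho=O((n\nu)^{-1/2})$. Lemma S3 then gives the required expansion of $\mathbb Eg$.

With $\Delta=Z(\theta_*-\theta)$, on $\{\chi=1\}$ we have
$$\mathbb E[4Y_1-2\mid Z,\sigma]=\sigma hv_1+O(h^2+|\Delta_1|).$$
By (S2),
$$\mathbb EG=J+O(\nu(h+\rho/h)),\qquad\mathbb E\|G\|^2\le C\nu/h^2.$$
As $n\nu h^2\to\infty$, this gives $\hat J=J+o_p(\nu)$. So (S4) applies, and its remainders are $o_p((n\nu)^{-1/2})$.

Finally, $\mathbb E\|g\|^4\le C\nu$, $\ \|\mathbb Eg\|^2=o(\nu)$ and $V:=\mathbb Egg^\top\asymp\nu P_\theta$. Hence $\hat V=V+o_p(\nu)$, and Lyapunov's condition holds. The variance of the leading term in direction $\varphi$ is asymptotic to $\varphi^\top J^+VJ^+\varphi/n_1\asymp\|\varphi\|^2/(n\nu)$. The central limit theorem and Slutsky's lemma finish the proof. ∎

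### Lemmas for the Residual Score

From now on, constants do not depend on $m$. In the next two lemmas, the conditions of Theorem 4(i) hold, $n$ is large and $\rho\le2\varepsilon^{1/8}$. Put $u=Z\theta$. For $|b|\le B$, let $\mathsf E_b$ denote expectation over $Y\sim p_{bu}$ with $(x,Z)$ fixed. Define
$$\xi_j=z_j-u_j\frac{\Omega_b\theta}{\theta^\top\Omega_b\theta},\qquad S_b=\sum_j(Y_j-\mu(bu_j))\xi_j.$$
Assumption 1 gives $\Omega_b\asymp I$. So $\xi_j$ and its derivative in $b$ are bounded, and
$$\mathbb E[\mu'(bu_j)u_j\xi_j\mid x]=0.\tag{S5}$$
Since $\mathbb E\sigma^2\ge16\lambda^2$, we also have $\mathcal I(\theta)\asymp P_\theta$. Moreover, $\mathcal I$ is Lipschitz in $\theta$.

The vector $S_b$ has squared length of order $m$. The next lemma shows that the polynomial fit removes a vanishing fraction of it. The second-moment calculation resembles those for random number partitioning (Borgs, Chayes and Pittel, 2001).

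**Lemma S6.** $\ \mathbb E\sup_{|b|\le B}\mathsf E_b\|\Pi S_b\|^2\le Cm^{25/27}$.

*Proof.* Condition on $x$ throughout, and let $S$ be one coordinate of $S_b$. Then $|S|\le Cm$ and $\mathsf E_bS^4\le Cm^2$. Define
$$D(b)=\sup_I|\mathsf E_b[S\,\mathbf 1\{T\in I\}]|,$$
where $I$ ranges over unions of at most $K_1=(2Lm+2)(K+1)$ intervals.

*Step 1: reduction to intervals.* Put $R=e^{-b(T-\lfloor T\rfloor)}\Pi S$ and $\varrho^2=\mathsf E_bR^2$. The function $p_{bu}e^{-b(T-\lfloor T\rfloor)}$ is constant on each cell. The normal equations therefore give
$$\mathsf E_b[RS]=\mathsf E_b[R\,\Pi S]\asymp\mathsf E_b(\Pi S)^2\asymp\varrho^2.$$
On each of at most $2Lm+2$ cells, $R$ is an exponential in $T$ times a polynomial of degree at most $K$. It has at most $K+1$ monotone pieces there. So its level sets are among the sets allowed in $D(b)$. If $\varrho>0$, Hölder's and Chebyshev's inequalities give
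$$|\mathsf E_b[S\,\mathbf 1\{\pm R>t\varrho\}]|\le\min\{D(b),\,C\sqrt m\,t^{-3/2}\}.$$
Integrating over $t>0$ yields $\varrho^2\le C\varrho\,(mD(b))^{1/3}$. Hence
$$\mathsf E_b(\Pi S)^2\le C(mD(b))^{2/3}.\tag{S6}$$

*Step 2: smoothing.* In Steps 2 and 3, fix $b$. Let $Y,Y'$ be conditionally independent draws from $p_{bu}$, and use primes for functions of $Y'$. The triples $(z_j,Y_j,Y_j')$ are i.i.d. Write $\epsilon_m$ for any term bounded in modulus by $Ce^{-cm^{1/3}}$.

Let $H_b=\mathbb E\,\mathsf h(\mu(bu_1))$. The function $\mathsf h(\mu(t))$ is Lipschitz and decreases in $|t|$, so $H_b\ge H(\theta_*)-o(1)$. Also $H(\theta_*)\ge c$. The assumption on $m$ thus provides a constant $\gamma_1>0$ with $K\le e^{m(H_b-2\gamma_1)}$. Set $\ell=e^{-m(H_b-\gamma_1)}$, so that $K_1\ell\le Cme^{-\gamma_1m}$.

Let $\mathcal T$ be the event that $T$ and $\log p_{bu}(Y)$ are both within $m^{2/3}$ of their means, where the means are taken over $(Z,Y)$. Hoeffding's inequality gives $\mathbb P(\mathcal T^c)\le\epsilon_m$. Define two measures on $\mathbb R$ by
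$$\pi_1(I)=\mathsf E_b[\mathbf 1_{\mathcal T}\mathbf 1\{T\in I\}],\qquad\pi_S(I)=\mathsf E_b[S\,\mathbf 1_{\mathcal T}\mathbf 1\{T\in I\}].$$

Let $\psi$ be the uniform density on $[-\ell,\ell]$. The difference between $\pi_S(I)$ and $\int_I\pi_S*\psi$ is at most $Cm$ times the $\pi_1$-mass within $\ell$ of the endpoints of $I$. That mass is at most the integral of $\pi_1*\psi$ over a set of length $8K_1\ell$. Also, $\pi_S*\psi$ is supported on an interval of length $Cm^{2/3}$. By Cauchy–Schwarz,
$$\mathbb ED(b)^2\le\epsilon_m+Cm^{2/3}\,\mathbb E\|\pi_S*\psi\|_2^2+Cm^2K_1\ell\,\mathbb E\|\pi_1*\psi\|_2^2.\tag{S7}$$

*Step 3: second moments.* With $\Psi=\psi*\psi$,
$$\mathbb E\|\pi_S*\psi\|_2^2=\mathbb E[SS'\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal T'}\Psi(T-T')].$$
The same identity holds for $\pi_1$ without the factor $SS'$. On $\mathcal T$ we have $p_{bu}(Y)\le e^{-mH_b+m^{2/3}}$, while $\Psi(0)=1/(2\ell)$. So the event $Y=Y'$ contributes $\epsilon_m$.

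If $Y_j\ne Y_j'$, then $T-T'$ is $\pm u_j$ plus a function of the other triples. The density of $u_j$ is bounded. Thus, for any event $E_j$ determined by the other triples,
$$\mathbb E[\mathbf 1\{Y_j\ne Y_j'\}\mathbf 1_{E_j}\Psi(T-T')]\le C\,\mathbb P(E_j).\tag{S8}$$
Summing over $j$ gives $\mathbb E\|\pi_1*\psi\|_2^2\le Cm$.

Let $X$ count the indices with $Y_j\neq Y'_j$. It is binomial with parameters $m$ and $q\in[c,1/2]$. The indicators $\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal T'}\mathbf 1\{X\ge1\}$ and $\mathbf 1\{X\ge qm/2\}$ differ only if $X\ge1$ and one of the five sums
$$T,\quad T',\quad\log p_{bu}(Y),\quad\log p_{bu}(Y'),\quad X$$
deviates from its mean by more than $m^{2/3}$. Deleting the $j$th summand leaves a deviation of at least $m^{2/3}-C$. By (S8), Hoeffding's inequality and Fourier inversion,
$$\mathbb E\|\pi_S*\psi\|_2^2\le\epsilon_m+\int_{\mathbb R}|\Phi(t)|\,dt,\qquad\Phi(t)=\mathbb E\big[SS'e^{it(T-T')}\mathbf 1\{X\ge qm/2\}\big].$$

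Let $\delta_1=(Y_1-Y_1')u_1$, and let $f_1$ be its characteristic function given $Y_1\ne Y_1'$. This conditional law is symmetric and has a bounded density on $[-L,L]$. Therefore $\int|f_1|^2\le C$ and
$$1-|f_1(t)|\ge\tfrac12\mathbb E[\sin^2(t\delta_1)\mid Y_1\ne Y_1']\ge c\min(1,t^2).$$
Condition on the set of disagreements and expand $SS'$ into $m^2$ terms. This gives $|\Phi(t)|\le Cm^2|f_1(t)|^{qm/2-2}$. Hence the range $|t|\ge1$ contributes $\epsilon_m$.

For $|t|\le1$, remove the indicator from $\Phi$ at a cost of $\epsilon_m$. Let $s_1,s_1'$ be the first summands of $S,S'$, and put $f=1-q+qf_1$. Then $0\le f(t)\le e^{-ct^2}$. What remains of $\Phi(t)$ is
$$m\,\mathbb E[s_1s_1'e^{it\delta_1}]f^{m-1}+m(m-1)\,\mathbb E[s_1e^{it\delta_1}]\,\mathbb E[s_1'e^{it\delta_1}]f^{m-2}.$$
All three expectations vanish at $t=0$. Their first derivatives vanish there too: for the first by exchanging $Y$ and $Y'$, and for the other two by (S5). Each is therefore $O(t^2)$, and
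$$\int_{-1}^1|\Phi|\le\epsilon_m+C\int(mt^2+m^2t^4)e^{-cmt^2}dt\le Cm^{-1/2}.$$
Substituting into (S7) gives $\mathbb ED(b)^2\le Cm^{1/6}$.

*Step 4: uniformity in $b$.* The derivative in $b$ of $\mathsf E_b[S\,\mathbf 1\{T\in I\}]$ is
$$\mathsf E_b\big[(S(T-\mathsf E_bT)+\partial_bS)\mathbf 1\{T\in I\}\big]=O(m).$$
So $D$ is $Cm$-Lipschitz. Its maximum $D_*$ is at most $C\sqrt m$, and $D\ge D_*/2$ on an interval of length $cD_*/m$. Therefore
$$\mathbb ED_*^3\le Cm\int_{-B}^B\mathbb ED(b)^2\,db\le Cm^{7/6}.$$
By (S6) and Jensen's inequality, the quantity in the lemma is at most $Cm^{2/3}(m^{7/6})^{2/9}=Cm^{25/27}$. ∎

**Lemma S7.** The score (2) satisfies
$$\mathbb E\|g-\sigma S_\sigma\|^2\le Cm^{25/27},\qquad\mathbb Egg^\top=m\mathcal I(\theta)+O(m^{26/27}),$$
$$\mathbb Eg=m\mathcal I(\theta)(\theta_*-\theta)+O(m^{26/27}\rho+1/n).$$

*Proof.* Let $\mathbb E_\theta$ keep the law of $(x,Z,\sigma)$ but generate the labels with $\theta$ in place of $\theta_*$. The function $A-S_\sigma$ is affine in $T$, so it is fitted exactly. Thus
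$$g-\sigma S_\sigma=(\hat\sigma-\sigma)S_\sigma-\hat\sigma\,\Pi S_\sigma.$$
Outside an event of probability $e^{-cm}$, we have $\sum_ju_j^2\ge cm$, and then $b\mapsto\mathsf E_bT$ has slope at least $cm$. The definition of $\hat\sigma$ then gives
$$|\hat\sigma-\sigma|\le C(1+|T-\mathsf E_\sigma T|)/m.$$
Hence $(\hat\sigma-\sigma)S_\sigma$ has bounded second moment. Lemma S6 now proves the first assertion under $\mathbb E_\theta$.

Let $U=\sum_j(Y_j-\mu(\sigma u_j))z_j$. Given $(x,Z,\sigma)$, the means of $S_\sigma S_\sigma^\top$ and $S_\sigma U^\top$ are
$$\sum_j\mu'(bu_j)\xi_j\xi_j^\top\quad\text{and}\quad\sum_j\mu'(bu_j)\xi_jz_j^\top,\qquad\text{at }b=\sigma.$$
For fixed $b$ and $x$, every summand has mean $\Omega_b-\Omega_b\theta\theta^\top\Omega_b/(\theta^\top\Omega_b\theta)$. If $\Gamma(b)$ is either centered sum, then
$$\mathbb E\sup_b\|\Gamma(b)\|\le\mathbb E\|\Gamma(0)\|+\int_{-B}^B\mathbb E\|\Gamma'(b)\|\,db\le C\sqrt m.$$
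By Cauchy–Schwarz, both $\mathbb E_\theta gg^\top$ and $\mathbb E_\theta[\sigma gU^\top]$ equal $m\mathcal I(\theta)+O(m^{26/27})$.

On the cell $\lfloor T\rfloor=k$, the law $p_{\sigma u}$ is proportional to $e^{\sigma(T-k)}$, and $\hat\sigma$ is constant. The residual is orthogonal to the Taylor polynomial of degree $K$ of this exponential. So
$$\|\mathbb E_\theta g\|\le C\frac{B^{K+1}}{(K+1)!}\,\mathbb E_\theta\|g\|\le C/n.$$

Finally, the likelihood ratio is
$$p_{\sigma Z\theta_*}(Y)/p_{\sigma u}(Y)=1+\sigma U^\top(\theta_*-\theta)+O(m^2\rho^2)=1+O(m\rho).$$
Since $m\le n^{1/20}$ and $\rho\le n^{-1/8+o(1)}$, we have $m^{3/2}\rho\le m^{-1/27}$. Changing measure from $\mathbb E_\theta$ to $\mathbb E$ gives all three assertions. ∎

### Proof of Theorem 4(i)

Lemma S7 verifies the hypotheses of Lemma S2 with $\beta=1/n$. Since $n_0\asymp n/\log m$, we may take $\rho=O(\sqrt{(\log m)/(nm)})$.

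Put $J=m\mathcal I(\theta)$. We have $\mathbb E\|S_\sigma\|^4\le Cm^2$. Replacing $g$ by $\sigma S_\sigma$ and using Lemma S7 gives
$$\hat J=\hat V=J+O_p(m^{26/27}).$$
So (S4) holds with $a_n=m^{-1/27}$, and its remainders are $o_p((nm)^{-1/2})$.

By the first bound of Lemma S7, $\bar g-\mathbb Eg$ differs from the centered average of $\sigma S_\sigma$ by $o_p(\sqrt{m/n})$. That average satisfies Lyapunov's condition and has covariance $(J+o(m))/n_1$. Since $n_1/n\to1$ and $\mathcal I(\theta)^+-\mathcal I(\theta_*)^+\to0$, both conclusions follow. ∎

### Proof of Theorem 4(ii)

It suffices to construct, along a subsequence, two laws in $\mathcal P_F$ with the following properties. Their parameters $\theta_0,\theta_1$ are at distance $\delta\to0$, with $\sqrt n\,\delta\to\infty$, and the total variation distance between the $n$-sample laws tends to zero. If $m$ is constant along a subsequence, Lemma S5 provides them. We therefore assume that $m\to\infty$.

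Put $H=H(\theta_0)$, $\gamma_1=\gamma H/6$, and
$$\ell=e^{-m(H+2\gamma_1)},\qquad R=\lceil e^{m(H+3\gamma_1)}\rceil\le2(\log n)^{1-\gamma/2}.$$
Choose a unit vector $\theta_1$ at distance $\delta=m/\sqrt n$ from $\theta_0$. Let $u=Z\theta_0$, $T(y)=y^\top u$ and $p=p_{Bu}$.

*Step 1: most patterns are isolated.* Call $y$ isolated if $|T(y)-T(y')|>\ell$ for all $y'\ne y$. Let $Y,Y'$ be conditionally independent draws from $p$. Hoeffding's inequality gives
$$\mathbb P(p(Y)<e^{-m(H+\gamma_1)})\le e^{-cm}.$$
If $|T(y)-T(y')|\le\ell$, then $p(y')\ge e^{-B}p(y)$. Integrating over one $u_j$, as in (S8), gives $\mathbb P(Y\ne Y',|T-T'|\le\ell)\le Cm\ell$. Hence
$$\mathbb P(Y\text{ is not isolated})\le e^{-cm}+Ce^{m(H+\gamma_1)}m\ell\le Ce^{-c'm}.\tag{S9}$$

*Step 2: polynomial approximation.* Let $b_k=B-k/(mR)$ for $0\le k\le R$. These points lie in $[B/2,B]$ for large $m$. Let $\bar p_v=(R+1)^{-1}\sum_kp_{b_kv}$. The first law has parameter $\theta_1$, with $\sigma$ uniform on the $b_k$ and independent of $Z$. Put $r=\bar p_{Z\theta_1}-\bar p_u$. Uniformly in $y$ and $k$,
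$$p_{b_ku}\asymp p\asymp\bar p_{Z\theta_1},\qquad\Lambda(b_ku)\asymp\Lambda(Bu),\qquad|r|\le Cm\delta\,p.$$

Define
$$t(y)=\frac R{2L}\big(e^{-T(y)/(mR)}-1\big)\in[-1,1].$$
The values of $t$ at isolated patterns are $\ell/(4Lm)$-separated. Interpolate $r/p$ linearly between these values, and extend by constants at the ends. Use the zero function if no pattern is isolated. The result is bounded by $Cm\delta$ and is $Cm^2\delta/\ell$-Lipschitz. Lemma S9 gives a polynomial $P$ of degree at most $R$, bounded by $Cm\delta$ on $[-1,1]$, such that
$$|P(t(y))-r(y)/p(y)|\le Cm^2\delta e^{-\gamma_1m}\quad\text{for isolated }y.$$
By (S9), the error $\mathcal E(y)=p(y)P(t(y))-r(y)$ satisfies
$$\mathbb E\sum_y\mathcal E(y)^2/p(y)\le C\delta^2e^{-cm}.\tag{S10}$$

*Step 3: realizing the polynomial by a mixture.* Expand $P(t(y))$ in powers of $e^{-T(y)/(mR)}$, and use
$$p(y)e^{-kT(y)/(mR)}=p_{b_ku}(y)\,\Lambda(b_ku)/\Lambda(Bu).$$
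This gives $p(y)P(t(y))=\sum_kq_kp_{b_ku}(y)$. By the coefficient bound of Lemma S9 and $R\log R=o(\log n)$,
$$\sum_k|q_k|\le Cm\delta\,(CR)^R=n^{-1/2+o(1)}.$$

Put $\bar q=\sum_kq_k$. For large $n$, the numbers $(1-\bar q)/(R+1)+q_k$ form a probability vector. The second law has parameter $\theta_0$ and uses this vector as the law of $\sigma$ given $Z$.

The two conditional laws of $Y$ differ by $\mathcal E-\bar q\,\bar p_u$. Since $\sum_yr(y)=0$, we have $\bar q=\sum_y\mathcal E(y)$, and so $\bar q^2\le\sum_y\mathcal E(y)^2/p(y)$. By (S10), the $\chi^2$ divergence per annotator is at most $C\delta^2e^{-cm}$. The Kullback–Leibler divergence for $n$ annotators is therefore at most $Cm^2e^{-cm}\to0$. Pinsker's inequality completes the proof. ∎

### Proof of Corollary 1

For a candidate difference $z$, the vectors $\theta$ and $\theta'$ give opposite orderings on a double wedge in their common plane. Its angle is comparable to $\|\theta-\theta'\|$. Integration in polar coordinates, using the density bounds, gives
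$$\mathbb E\big[|\theta^\top z|\mathbf 1_{\rm wedge}\big]\le C\|\theta-\theta'\|^2,\qquad\mathbb E\big[\min(|\theta^\top z|,|\theta'^\top z|)\mathbf 1_{\rm wedge}\big]\ge c\|\theta-\theta'\|^2.$$
Summing the first inequality over candidate pairs and applying Theorem 1 proves the upper bound.

For $N=2$, any policy errs on the wedge under one of the two parameters. By the second inequality, its two suboptimalities sum to at least $c\|\theta-\theta'\|^2$. A policy with suboptimality below $c'(d/n)^{2\kappa_m}$ therefore identifies the true point among $\theta_0,\dots,\theta_R$ in the proof of Theorem 2. Lemma S8 gives the lower bound. ∎

## S.4 Supporting Lemmas

**Lemma S8** (Tsybakov, 2009, Theorem 2.5). Let $Q_0,\dots,Q_R$ be probability laws with $R\ge2$ and $\mathrm{KL}(Q_j\|Q_0)\le(\log R)/100$ for all $j$. Every rule for identifying the index errs with probability at least $1/3$ under some $Q_j$.

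**Lemma S9** (see DeVore and Lorentz, 1993). Let $R\ge1$. By Jackson's theorem, there is a linear operator that maps each $A$-Lipschitz function on $[-1,1]$ to a polynomial of degree at most $R$ within uniform distance $CA/R$. By expansion in Chebyshev polynomials, a polynomial of degree at most $R$ that is bounded by $1$ on $[-1,1]$ has monomial coefficients whose absolute values sum to at most $C^R$. The constants are absolute.
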